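\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ro}{\mathbb{R}}
\newcommand{\To}{\mathbb{T}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Ein}{\mathcal{E}^{\mathrm{in}}_s}
\newcommand{\Eout}{\mathcal{E}^{\mathrm{out}}_s}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\av}{\bm{a}}
\newcommand{\bv}{\bm{b}}
\newcommand{\cv}{\bm{c}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\A}{\bm{A}}
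\newcommand{\Fh}{\widehat{\bm{F}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Input Compression in Variationally Mimetic Operator Networks:\\ A Sharp Smoothness Threshold for the\\ Planar Regularized Eikonal Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operator networks approximate the map from the data of a partial differential equation (PDE) to its solution. For a nonlinear PDE, the variationally mimetic operator network (VarMiON) of Patel et al.\ first compresses the source linearly to $p$ numbers, where $p$ is also the number of basis functions for the solution. This work determines when the compression lowers the rate of convergence for the problem on which it was tested, the regularized eikonal equation on a square. The viscosity is fixed, and the sources are continuous, take values in a fixed interval $[f_-,f_+]\subset(0,\infty)$, and lie in a sufficiently large ball of $H^s$. We consider the worst-case $L^2$ error, with no limit on the number of sensors or on the remaining layers. For $s\ge 1/2$ the optimal VarMiON error is $p^{-\min\{s+3/2,\,7/2\}/2+o(1)}$. With the same $p$ and a wider first layer, the optimal error of a Deep Operator Network (DeepONet) is $p^{-\min\{s+2,\,7/2\}/2+o(1)}$. Over the whole range $s\ge0$, the compression costs a power of $p$ if and only if $s<2$. For $s=0$ the exponent of this power is comparable to $\kappa^2$, where $\kappa=(\sqrt{f_+}-\sqrt{f_-})/(\sqrt{f_+}+\sqrt{f_-})$. The loss comes from the critical set of the solution. We prove that this set has dimension at most $1+\kappa^2$, and we obtain the lower bounds from solutions with straight or snowflake-shaped ridges.
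\end{abstract}

\section{Introduction}

Many computational tasks require the same PDE to be solved for a large number of inputs, and operator networks are designed to replace these repeated solves. In the architecture of Chen and Chen \cite{chen}, and in its deep version, the DeepONet \cite{lu}, a trunk network produces $p$ basis functions and a branch network computes their coefficients from samples of the input. The universal approximation theorems for these networks leave the design of the branch open.

Patel, Ray, Abdelmalik, Hughes and Oberai \cite{patel} proposed to take this design from the Galerkin method. A Galerkin solver with $p$ basis functions uses the source only through a load vector of length $p$. Accordingly, their VarMiON for nonlinear PDEs begins with a linear layer of width $p$. They tested it on the regularized eikonal equation
\begin{equation}\label{eq:eik}
-\nu\Delta u+|\nabla u|=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
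\end{equation}
with $\Omega$ the unit square, $\nu=0.01$ and $0.1<f<2$. It was about as accurate as a DeepONet with a much wider first layer, and they took this as evidence that compressing at once to the latent dimension $p$ is the best choice. Their error analysis covers linear problems, and they list a theory for nonlinear ones as future work. Later studies have applied the VarMiON to transient Stokes flow \cite{rinaldi} and examined it as a coarse solver for linear problems \cite{melchers}.

Several kinds of lower bounds are known for operator networks; see \cite{swz} for a survey. Lanthaler, Mishra and Karniadakis \cite{lmk} split the DeepONet error into encoding, approximation and reconstruction errors, and bound it from below by the error of the best $p$-dimensional output space. This bound decays slowly for problems with discontinuous solutions \cite{lmhm}, but it does not distinguish two networks with the same $p$. The bounds on parameters and training data in \cite{ls,klm} concern worst-case members of large classes of operators. For a fixed linear elliptic equation, the best use of finitely many linear measurements of the source is described by Gelfand widths; see Dahlke, Novak and Sickel \cite{dns}. We know of no corresponding result for \eqref{eq:eik}.

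The nonlinearity in \eqref{eq:eik} is not differentiable where $\nabla u=0$, so the size of the critical set matters. For equations with a positive Lipschitz source $f(u)$, Damascelli and Sciunzi \cite{ds} showed that $|\nabla u|^{-\gamma}$ is integrable for every $\gamma<1$. Their argument differentiates the source. For rough sources the closest results that we know concern the obstacle problem, whose free boundary is porous \cite{kkps} but need not be $C^1$ \cite{blank}.

Here we ask how wide the first layer must be for a network to make full use of $p$ basis functions. We consider \eqref{eq:eik} on a square with any fixed $\nu>0$. The sources are continuous, satisfy $0<f_-\le f\le f_+$, and lie in a sufficiently large ball of $H^s(\Omega)$. Errors are worst-case $L^2$ errors, and only $p$ and the width $m$ of the first layer are restricted. We measure the contrast of the sources by
\begin{equation}\label{eq:kappa}
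\kappa=\frac{\sqrt{f_+}-\sqrt{f_-}}{\sqrt{f_+}+\sqrt{f_-}}\in(0,1).
\end{equation}
The results, which are collected in Theorem \ref{thm:main} and Corollary \ref{cor:main}, are the following.
\begin{enumerate}
\item For $s\ge1/2$ we find the optimal exponents in both widths. The smallest possible error is
\[
m^{-(s+3/2)/2+o(1)}+p^{-\min\{s+2,\,7/2\}/2+o(1)}.
\]
For $1/2\le s\le3/2$, the choice $m=p$ therefore loses the factor $p^{1/4+o(1)}$, which amounts to half a derivative of the source.
\item Over the whole range $s\ge0$, the choice $m=p$ attains the best exponent in $p$ if and only if $s\ge2$. The same holds for the constrained network VarMiON-c of \cite{patel}.
\item For $s=0$ a wide first layer gives the error $p^{-1+o(1)}$. The VarMiON error lies between $p^{-1+c_0\kappa^2/2-o(1)}$ and $p^{-1+\kappa^2/2+o(1)}$, where $c_0>0$ is an absolute constant. We do not determine the best constant in front of $\kappa^2$. The upper bound rests on the integrability of $|\nabla u|^{-\gamma}$ for $\gamma<1-\kappa^2$, which we prove without any smoothness of $f$. The lower bound also applies to finite element methods on meshes chosen independently of $f$.
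\end{enumerate}

Section \ref{sec:pde} describes the PDE model and its linearization, and Section \ref{sec:net} defines the networks and splits their error into two parts. Section \ref{sec:upper} bounds both parts from above. In Section \ref{sec:ridges} we construct solutions with ridges, which we use in Section \ref{sec:lower} to prove the lower bounds and the main theorem. Conclusions follow in Section \ref{sec:con}.

\section{PDE model and linearization}\label{sec:pde}

Let $\Omega\subset\Ro^2$ be an open square centered at the origin. Taking $\nu u$ as the unknown and setting $\mu=1/\nu$, we write \eqref{eq:eik} as
\begin{equation}\label{eq:pde}
\Lop(u):=-\Delta u+\mu|\nabla u|=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
For $0<f_-<f_+$, $s\ge0$ and $R>0$, the data space is
\begin{equation}\label{eq:class}
\cF_s=\{f\in C(\overline\Omega):\ f_-\le f\le f_+,\ \|f\|_{H^s(\Omega)}\le R\}.
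\end{equation}
It is closed in $C(\overline\Omega)$. We write $(\cdot,\cdot)$ for the $L^2$ inner product, $\|\cdot\|_q$ for the $L^q$ norm, $B_r(\z)$ for an open disc, and $B_r=B_r(\bm 0)$. Unless stated otherwise, the positive constants $c,C$ may depend on $\Omega,\mu,f_\pm,s,R$ and on the exponents under discussion. They never depend on $f$, $m$, $p$ or the length scale $h$. The symbol $\asymp$ denotes equality up to such constants.

Odd reflection across the sides of $\Omega$ turns the Dirichlet problem for $-\Delta$ into a problem on a torus $\To$ made of four copies of $\Omega$. The Calder\'on--Zygmund estimates therefore hold up to the corners. We also recall that odd extension is bounded from $H^r(\Omega)$ to $H^r(\To)$ for $0\le r<1/2$.

\subsection{Linearized and adjoint problems}

For a measurable vector field $\av$ with $|\av|\le1$, let $L_{\av}=-\Delta+\mu\,\av\cdot\nabla$. For $2\le q<\infty$ this is an isomorphism from $W^{2,q}(\Omega)\cap H^1_0(\Omega)$ onto $L^q(\Omega)$. Its inverse preserves positivity and is bounded uniformly in $\av$. These facts follow from the Alexandrov maximum principle \cite[Theorem 9.1]{gt}, the Calder\'on--Zygmund estimate and the method of continuity.

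For two functions $u,u'$ we have
\begin{equation}\label{eq:secant}
\Lop(u)-\Lop(u')=L_{\av}(u-u'),\qquad \av=\frac{\nabla u+\nabla u'}{|\nabla u|+|\nabla u'|},
\end{equation}
with $\av=\bm0$ where the denominator vanishes. By \eqref{eq:secant} and the Leray--Schauder theorem, \eqref{eq:pde} has a unique solution $u=\Sop(f)$. The operator $\Sop$ is Lipschitz in $L^2(\Omega)$, and
\begin{equation}\label{eq:apriori}
\|\nabla u\|_\infty+\|u\|_{W^{2,q}(\Omega)}\le C\qquad\forall\ f\in\cF_s,\quad 2\le q<\infty .
\end{equation}
Given $g\in L^2(\Omega)$, define the adjoint solution $\sigma\in L^2(\Omega)$ by
\begin{equation}\label{eq:adj}
(\sigma,L_{\av}v)=(g,v)\qquad\forall\ v\in H^2(\Omega)\cap H^1_0(\Omega).
\end{equation}
We use it as in the Aubin--Nitsche duality argument and in the adjoint method of Evans \cite{evans}.

\begin{lemma}\label{lem:adj}
The function $\sigma$ belongs to $H^1_0(\Omega)\cap C(\overline\Omega)$, solves $-\Delta\sigma=g+\mu\nabla\cdot(\sigma\av)$, and satisfies $\|\sigma\|_{H^1}+\|\sigma\|_\infty\le C\|g\|_2$. If $g=1$, then $\sigma\ge0$, and $\sigma\ge c$ on any fixed compact subset of $\Omega$. The constants do not depend on $\av$.
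\end{lemma}
\begin{proof}
By duality $\|\sigma\|_2\le C\|g\|_2$. Let $\tilde\sigma\in H^1_0$ solve $-\Delta\tilde\sigma=g+\mu\nabla\cdot(\sigma\av)$. Then $(\tilde\sigma-\sigma,\Delta v)=0$ for every $v$ in \eqref{eq:adj}, so $\tilde\sigma=\sigma$. This bounds $\sigma$ in $H^1\subset L^4$, and the Calder\'on--Zygmund estimate then bounds it in $W^{1,4}\subset C(\overline\Omega)$.

Let $g=1$. Then $\sigma\ge0$, because $L_{\av}^{-1}$ preserves positivity. If $B_{4r}(\z)\subset\Omega$, testing \eqref{eq:adj} with a fixed nonnegative bump gives $\|\sigma\|_{L^1(B_{2r}(\z))}\ge c$. The weak Harnack inequality for nonnegative supersolutions \cite[Theorem 8.18]{gt} bounds this norm by $C\inf_{B_r(\z)}\sigma$. A finite covering completes the proof.
\end{proof}

\subsection{Normalization}

Since $\Lop$ is positively homogeneous, we may assume that $f_-+f_+=2$. Then $f_\pm=1\pm2\kappa/(1+\kappa^2)$, and so
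\[
[1-\kappa,1+\kappa]\subset[f_-,f_+].
\]
Let $u_0=\Sop(1)$. By Schauder theory, $u_0$ is $C^2$ in $\Omega$ and smooth where $\nabla u_0\ne\bm0$. It has the symmetries of the square, so $\nabla u_0(\bm0)=\bm0$ and the Hessian $\nabla^2u_0(\bm0)$ is $-1/2$ times the identity.

The substitution $u\mapsto r^{-2}u(r\,\cdot)$, $f\mapsto f(r\,\cdot)$ replaces $\Omega$ by $\Omega/r$ and $\mu$ by $r\mu$. Taking $r$ small, we may assume that
\begin{equation}\label{eq:norm}
\overline{B_5}\subset\Omega,\qquad \mu\le\epsilon_0,\qquad \big\|u_0-u_0(\bm0)+|\x|^2/4\big\|_{C^2(B_5)}\le\epsilon_0 .
\end{equation}
Here $\epsilon_0$ is a small absolute multiple of $\kappa$, fixed in Lemma \ref{lem:glue}. These substitutions change errors and Sobolev norms only by bounded factors.

\section{Operator networks with a linear first layer}\label{sec:net}

The source is sampled at sensor nodes $\widehat\x_1,\dots,\widehat\x_k$, which gives the vector $\Fh=(f(\widehat\x_i))_{i=1}^k$. We consider networks
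\begin{equation}\label{eq:net}
\widehat\Sop(f)=\mathcal N(\A\Fh)^\top\bm\tau ,
\end{equation}
made of
\begin{itemize}
\item a \textbf{linear first layer} $\A\in\Ro^{m\times k}$;
\item a \textbf{nonlinear branch} $\mathcal N:\Ro^m\to\Ro^p$, which may be any map;
\item a \textbf{trunk} $\bm\tau=(\tau_1,\dots,\tau_p)^\top$, which may consist of any functions in $L^2(\Omega)$.
\end{itemize}
Every DeepONet whose first hidden layer has width $m$ is of this form. The VarMiON for \eqref{eq:eik} is the case $m=p$. The VarMiON-c also has $m=p$, and its branch is a componentwise product $\mathcal N(\bm Z)=\bm Z\odot\mathcal N_c(\bm Z)$.

As in \cite{patel}, a network is asked to work on a compact set of data. We define the optimal error by
\begin{equation}\label{eq:E}
\Er_s(m,p)=\sup_{\cK}\ \inf_{\widehat\Sop}\ \sup_{f\in\cK}\|\Sop(f)-\widehat\Sop(f)\|_2 ,
\end{equation}
where $\cK$ ranges over the subsets of $\cF_s$ that are compact in $C(\overline\Omega)$. The infimum includes the number and positions of the sensors. For $s>1$ the set $\cF_s$ is itself compact, and one can simply take $\cK=\cF_s$.

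We compare $\Er_s$ with the \emph{compression error} and the \emph{trunk error},
\begin{align*}
\Ein(m)&=\sup_{\cK}\ \inf_{\Lambda}\ \sup\{\|\Sop(f)-\Sop(f')\|_2:\ f,f'\in\cK,\ \Lambda f=\Lambda f'\},\\
\Eout(p)&=\sup_{\cK}\ \inf_{V}\ \sup_{f\in\cK}\ \dist_{L^2}(\Sop(f),V).
\end{align*}
Here $\Lambda$ ranges over all bounded linear maps $C(\overline\Omega)\to\Ro^m$, and $V$ over the subspaces of $L^2(\Omega)$ of dimension at most $p$. For each $\cK$ these are a diameter of information \cite{tww} and a Kolmogorov width, and the comparison is standard.

\begin{lemma}\label{lem:split}
We have $\max\{\frac12\Ein(m),\Eout(p)\}\le\Er_s(m,p)\le\Ein(m)+\Eout(p)$. The upper bound remains true if $\mathcal N$ and $\bm\tau$ must be ReLU networks.
\end{lemma}
\begin{proof}
A network takes values in the span of its trunk, and has the same output for two sources with the same $\A\Fh$. This gives the lower bound.

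For the upper bound fix $\cK,\Lambda,V$, and let $E$ be larger than the innermost supremum in the definition of $\Ein$. By compactness there is $t>0$ such that $|\Lambda f-\Lambda f'|\le3t$ implies $\|\Sop(f)-\Sop(f')\|_2<E$ on $\cK$. The components of $\Lambda$ are finite measures and $\cK$ is equicontinuous. Hence there are sensors and a matrix $\A$ with $|\A\Fh-\Lambda f|\le t$ on $\cK$.

Cover $\{\A\Fh:f\in\cK\}$ by finitely many balls of radius $t$ centered at points $\A\Fh_j$ with $f_j\in\cK$, and take a subordinate continuous partition of unity $\{\chi_j\}$. Then $\sum_j\chi_j(\A\Fh)\Sop(f_j)$ is within $E$ of $\Sop(f)$. Its orthogonal projection onto $V$ has the form \eqref{eq:net} with $\mathcal N$ continuous, and has error at most $E+\dist(\Sop(f),V)$. Finally, ReLU networks approximate $\mathcal N$ uniformly on compact sets and $\bm\tau$ in $L^2$.
\end{proof}

\begin{remark}\label{rem:c}
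The optimal error of the VarMiON-c lies between $\Er_s(p,p)$ and $\Ein(p-1)+\Eout(p)$. To see this, use $p-1$ measurements in the construction above, append the measurement $f(\widehat\x_1)\ge f_-$, and add a large multiple of it to the others. No information is lost, and all entries of $\bm Z=\A\Fh$ become positive on $\cK$. We can then divide the branch by $\bm Z$ componentwise.
\end{remark}

\section{Error analysis}\label{sec:upper}

By \eqref{eq:secant} and \eqref{eq:adj},
\begin{equation}\label{eq:dual}
(g,\Sop(f)-\Sop(f'))=(\sigma,f-f').
\end{equation}
Thus the compression error depends on how well the adjoint solutions can be approximated. Their regularity is limited by that of the field $\av$, which can jump at critical points. We begin by estimating how often the gradient is small.

\subsection{Size of the critical set}

\begin{theorem}\label{thm:crit}
Let $\gamma_s=\max\{1-\kappa^2,\min\{2s,1\}\}$ and $0<\gamma<\gamma_s$. Then
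\begin{equation}\label{eq:crit}
\int_\Omega|\nabla u|^{-\gamma}\le C\qquad\text{for all } u=\Sop(f),\ f\in\cF_s .
\end{equation}
\end{theorem}
\begin{proof}
\emph{The case $\gamma<1-\kappa^2$.} For $0<t\le1$ set $w=(|\nabla u|^2+t^2)^{-\gamma/2}$ and $M=\int_\Omega w$. The constants below do not depend on $t$. Let $g=-\Delta u=f-\mu|\nabla u|$, and write the eigenvalues of $-\nabla^2u$ as $g/2\pm\lambda$ with $\lambda\ge0$.

Choose a smooth $\Psi:\Ro^2\to\Ro$ with $\partial_1\Psi(\z)=(|\z|^2+t^2)^{-\gamma/2}$. After odd extension of $u$, the function $w\det\nabla^2u$ is the Jacobian of the periodic $H^1$ map $(\Psi(\nabla u),\partial_2u)$, so its integral over $\To$ vanishes. It is invariant under the reflections, so its integral over $\Omega$ vanishes too. Since $\det\nabla^2u=g^2/4-\lambda^2$, we obtain
\begin{equation}\label{eq:id1}
\int_\Omega w\lambda^2=\frac14\int_\Omega wg^2 .
\end{equation}
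Next,
\[
\nabla\cdot(w\nabla u)=-wg+\gamma w\,\frac{\nabla u^\top(-\nabla^2u)\nabla u}{|\nabla u|^2+t^2}.
\]
Since $w|\nabla u|\le C$ by \eqref{eq:apriori}, the divergence theorem gives
\begin{equation}\label{eq:id2}
\int_\Omega wg\le C+\gamma\int_\Omega w\Big(\frac{|g|}2+\lambda\Big).
\end{equation}
Both $w|g-f|$ and $w|g-f|^2$ are bounded. Applying the Cauchy--Schwarz inequality and \eqref{eq:id1} in \eqref{eq:id2}, we get
\[
\int_\Omega wf\le\frac\gamma2\int_\Omega wf+\frac\gamma2\Big(M\int_\Omega wf^2\Big)^{1/2}+C(1+\sqrt M).
\]
The inequality $(f-f_-)(f_+-f)\ge0$ implies
\[
2\sqrt{f_-f_+}\Big(M\int_\Omega wf^2\Big)^{1/2}\le\int_\Omega w(f^2+f_-f_+)\le(f_-+f_+)\int_\Omega wf .
\]
Moreover, $\frac12+\frac{f_-+f_+}{4\sqrt{f_-f_+}}=\frac1{1-\kappa^2}$. Therefore
\[
\Big(1-\frac\gamma{1-\kappa^2}\Big)f_-M\le C(1+\sqrt M).
\]
This bounds $M$, and \eqref{eq:crit} follows as $t\to0$.

\emph{The case $\gamma<\min\{2s,1\}$.} Fix $r$ with $\gamma/2<r<\min\{s,1/2\}$. By \eqref{eq:apriori}, $\Delta u$ is bounded in $H^r(\Omega)$, so $\nabla^2u$ is bounded in $H^r(\To)$. Let $0<t\le\min\{1,f_-/(2\mu)\}$ and $c_1=f_-/4$. Almost everywhere on $\{|\nabla u|<t\}$ we have $\Delta u\le-2c_1$, and hence $\partial_1^2u\le-c_1$ or $\partial_2^2u\le-c_1$. By symmetry it suffices to treat the first alternative.

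On a horizontal line consider $v=\partial_1u(\cdot,x_2)$, which is absolutely continuous for almost every $x_2$. Let $Z=\{|v|<t,\ v'\le-c_1\}$, $\ell=4t/c_1$ and $N=\lfloor|Z|/\ell\rfloor$. For $1\le j\le N$, let $z_j$ be the smallest number with $|Z\cap(-\infty,z_j)|=j\ell$. Then $z_j\in\overline Z$, so $|v(z_j)|\le t$. The interval $I_j=(z_j,z_{j+1})$ has length at least $\ell$. Thus the mean $m_j$ of $v'$ over $I_j$ satisfies $|m_j|\le c_1/2$, while $v'\le-c_1$ on a subset of $I_j$ of measure $\ell$.

The fractional Sobolev--Poincar\'e inequality on an interval is scale invariant, and gives
\[
(c_1/2)^2\,\ell^{1-2r}\le\|v'-m_j\|^2_{L^{2/(1-2r)}(I_j)}\le C\iint_{I_j\times I_j}\frac{|v'(x)-v'(y)|^2}{|x-y|^{1+2r}}\,dx\,dy .
\]
Summing over $j$ yields $|Z|\le2\ell+C\ell^{2r}\|v'\|_{H^r}^2$. Integrating in $x_2$, we find $|\{|\nabla u|<t\}|\le Ct^{2r}$. Since $2r>\gamma$, this proves \eqref{eq:crit}.
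\end{proof}

\begin{remark}
By \eqref{eq:apriori}, $\nabla u$ is H\"older continuous with every exponent below one. Hence \eqref{eq:crit} shows that $\{\nabla u=\bm0\}$ has upper Minkowski dimension at most $2-\gamma_s\le1+\kappa^2$. The last expression has the same form as Smirnov's bound for quasicircles \cite{smirnov}, although our proof does not use quasiconformal maps.
\end{remark}

\subsection{Regularity of the adjoint solution}

For a function $G$ on $\To$, let $\omega_q(G,h)=\sup_{|\z|\le h}\|G(\cdot+\z)-G\|_{L^q(\To)}$.

\begin{lemma}\label{lem:reg}
Let $f,f'\in\cF_s$, let $\av$ be given by \eqref{eq:secant} with $u=\Sop(f)$ and $u'=\Sop(f')$, and let $\sigma$ be the odd extension of the solution of \eqref{eq:adj}. For $0<\gamma<\gamma_s$, $1<q\le2$ and $0<h\le1$,
\[
\omega_q(\nabla\sigma,h)\le Ch^{\gamma/q}\|g\|_2 .
\]
\end{lemma}
\begin{proof}
Extend $u,u',g$ oddly, define $\av$ on $\To$ by \eqref{eq:secant}, and put $G=(\nabla u,\nabla u')$. Almost everywhere,
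\[
|\av(\x+\z)-\av(\x)|^q\le C\min\Big\{1,\frac{|G(\x+\z)-G(\x)|}{|\nabla u(\x)|}\Big\}\le C\,\frac{|G(\x+\z)-G(\x)|^\gamma}{|\nabla u(\x)|^\gamma}.
\]
By \eqref{eq:apriori}, $\omega_r(G,h)\le Ch$ for every finite $r$. H\"older's inequality and Theorem \ref{thm:crit}, applied with an exponent slightly larger than $\gamma$, give $\omega_q(\av,h)\le Ch^{\gamma/q}$.

Let $\bar\sigma$ be the even extension of $\sigma|_\Omega$. Lemma \ref{lem:adj} gives $\omega_q(\bar\sigma\av,h)\le Ch^{\gamma/q}\|g\|_2$, and on $\To$ we have
\[
\nabla\sigma=\nabla(-\Delta)^{-1}g+\mu\nabla(-\Delta)^{-1}\nabla\cdot(\bar\sigma\av).
\]
The first term has $H^1$ norm at most $C\|g\|_2$. The operator in the second term is bounded on $L^q(\To)$ and commutes with translations. The estimate follows.
\end{proof}

\subsection{Compression and trunk errors}

The rates are expressed through the exponents
\begin{equation}\label{eq:exps}
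\alpha_s(\gamma)=\begin{cases}1+\max\{2s,\gamma\},&0\le s<1/2,\\ s+3/2,&s\ge1/2,\end{cases}
\qquad\quad \beta_s=\min\{s+2,\,7/2\}.
\end{equation}

\begin{theorem}\label{thm:upper}
For every $s\ge0$ and $\epsilon>0$,
\[
\Ein(m)\le Cm^{-\alpha_s(1-\kappa^2)/2+\epsilon},\qquad \Eout(p)\le Cp^{-\beta_s/2+\epsilon}.
\]
\end{theorem}
\begin{proof}
It suffices to consider large $m$ and $p$. Divide $\Omega$ into squares of side $h$, and let $\Pi_h$ be the $L^2$ projection onto discontinuous piecewise polynomials of degree $\lceil s\rceil+1$. Its rank is comparable to $h^{-2}$.

For the first bound, take $h\asymp m^{-1/2}$ and let $\Lambda f$ list the coefficients of $\Pi_hf$. If $\Lambda f=\Lambda f'$, then $\delta=f-f'$ satisfies $\Pi_h\delta=0$. Hence $\|\delta\|_2\le Ch^s$, and also $\|\delta\|_\infty\le C$. Poincar\'e's inequality on each square gives $\|\sigma-\Pi_h\sigma\|_q\le Ch\,\omega_q(\nabla\sigma,2h)$. By \eqref{eq:dual} and Lemma \ref{lem:reg},
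\[
|(g,\Sop(f)-\Sop(f'))|=|(\sigma-\Pi_h\sigma,\delta)|\le Ch^{1+\gamma/q}\|\delta\|_{q/(q-1)}\|g\|_2
\]
for all $0<\gamma<\gamma_s$ and $1<q\le2$. Taking $q=2$, or $q$ close to $1$, we obtain every power of $h$ below
\[
1+\max\{s+\gamma_s/2,\ \gamma_s\}=\alpha_s(1-\kappa^2).
\]

For the second bound, fix $0\le t\le s$ with $t<3/2$. We claim that $g=f-\mu|\nabla u|$ is bounded in $H^t(\Omega)$. For $t\le1$ this follows from \eqref{eq:apriori}. For $t>1$, the odd extension of $g$ is bounded in $H^{t-1}(\To)$, so $\nabla u$ is bounded in $H^t(\To)$. A theorem of Bourdaud and Meyer \cite{bm} states that $\|\,|v|\,\|_{H^t}\le C\|v\|_{H^t}$ for real $v\in H^t(\Ro^2)$ and $0\le t<3/2$. It transfers to $\To$ by nonnegative cutoffs. The claim now follows from the identity $|\nabla u|=\frac14\int_{|\e|=1}|\e\cdot\nabla u|\,d\e$.

Take $h\asymp p^{-1/2}$ and $V=(-\Delta)^{-1}(\operatorname{range}\Pi_h)$, with Dirichlet conditions. By duality and $H^2$ regularity,
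\begin{equation}\label{eq:poisson}
\|u-(-\Delta)^{-1}\Pi_hg\|_2\le Ch^2\|g-\Pi_hg\|_2\le Ch^{2+t}.
\end{equation}
Since $2+t$ can be taken arbitrarily close to $\beta_s$, the proof is complete.
\end{proof}

\section{Solutions with ridges}\label{sec:ridges}

For the lower bounds we need admissible sources whose solutions have large critical sets. We obtain them by modifying $u_0$ near the origin and reading off the source from the equation. In this section we write $\x=(x,y)$.

\subsection{Profiles}

\begin{defn}
A \emph{profile} with center $\z$ is a function $W\in C^2(\Ro^2)$ such that $|\Delta W+1|\le\kappa/2$ everywhere and $W(\x)=-|\x-\z|^2/4$ for $|\x-\z|\ge1$. We set $[W]_t=\|\Lop(W)\|_{H^t(B_2(\z))}$.
\end{defn}

Rigid motions preserve profiles and the quantities $[W]_t$. The function $W+|\x-\z|^2/4$ is supported in a unit disc and has bounded Laplacian. Hence $\nabla W$ is bounded in $L^\infty(B_6(\z))$ and in $H^1(B_6(\z))$ by an absolute constant. In particular,
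\begin{equation}\label{eq:lowt}
[W]_t\le C\big(1+\|\Delta W+1\|_{H^t(\Ro^2)}\big),\qquad 0\le t\le1 .
\end{equation}
Fix $\zeta\in C_c^\infty(B_4)$ with $\zeta=1$ on $B_3$.

\begin{lemma}\label{lem:glue}
Let $W$ be a profile whose center satisfies $|\z|\le2\epsilon_0$, and set
\[
u_W=\zeta\,(u_0(\bm0)+W)+(1-\zeta)u_0,\qquad f_W=\Lop(u_W).
\]
Then $f_W\in C(\overline\Omega)$, $\Sop(f_W)=u_W$ and $|f_W-1|\le3\kappa/4$. For every $t\ge0$ we have $\|f_W\|_{H^t(\Omega)}\le C(1+[W]_t)$, with $C$ independent of $W$ and $R$.
\end{lemma}
\begin{proof}
Outside $B_4$ we have $u_W=u_0$ and $f_W=1$. On $B_3$ we have $f_W=\Lop(W)$, so $|f_W-1|\le\kappa/2+C\epsilon_0$ by \eqref{eq:norm}. On the annulus $3/2\le|\x|\le5$, both $u_0$ and $u_W$ are within $C\epsilon_0$ of $u_0(\bm0)-|\x|^2/4$ in $C^2$, so $|f_W-1|\le C\epsilon_0$ there. These constants are absolute.

We fix $\epsilon_0/\kappa$ so small that $|f_W-1|\le3\kappa/4$, that $B_{7/4}\subset B_2(\z)$, and that $|\nabla u_0|,|\nabla u_W|\ge1/2$ on the annulus. Then $f_W$ is smooth on $\{|\x|\ge3/2\}$, with bounds independent of $W$. This gives the Sobolev estimate.
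\end{proof}

Our first profile has a segment of critical points. Let $H$ be a smooth nondecreasing function with $H(t)=0$ for $t\le0$, $H(t)=e^{-1/t}$ for small $t>0$, and $H(t)=1$ for $t\ge1$. With $r=|\x|$, define
\begin{equation}\label{eq:W0}
W_0=-\frac{(1-\chi)x^2+(1+\chi)y^2}{4},\qquad \chi(r)=1-H\Big(\frac{\log(r/r_0)}{\log(1/(2r_0))}\Big).
\end{equation}
Then $\Delta W_0+1=\frac14(x^2-y^2)(\chi''+5\chi'/r)$. We fix $r_0$ so small that $|\Delta W_0+1|\le\kappa/8$ and $|r\chi'|\le1$. Thus $W_0$ is a smooth profile, and $W_0=-y^2/2$ on $B_{r_0}$. The identity
\[
-4\,\x\cdot\nabla W_0=\big(2(1-\chi)+|r\chi'|\big)x^2+\big(2(1+\chi)-|r\chi'|\big)y^2
\]
shows that its critical set is exactly $\Sigma=[-r_0,r_0]\times\{0\}$.

\subsection{A ridge with a smooth source}

The source $\Lop(W_0)$ has a kink along $\Sigma$. The next lemma moves this singularity from the source to the solution. Most of the proof is needed to handle the two ends of $\Sigma$.

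\begin{lemma}\label{lem:smooth}
For every integer $N\ge1$ there is a profile $W$ with center $\bm0$ such that $\Lop(W)\in C^N(\Ro^2)$ and $W=U(y)$ near the origin. Here $U$ is a polynomial in $|y|$ of the form
\begin{equation}\label{eq:U}
U(y)=-\frac{y^2}2+\frac{\mu|y|^3}6+O(y^4).
\end{equation}
\end{lemma}
\begin{proof}
We work on an open rectangle containing $\Sigma$, which we shrink finitely many times. Put $g(x)=\partial_xW_0(x,0)$ and $\varrho=(y^2+g(x)^2)^{1/2}$. Then $\varrho$ vanishes exactly on $\Sigma$, and $\varrho\le C\dist(\cdot,\Sigma)$. The form of $H$ near zero gives $|g^{(i)}|\le C_{i,\epsilon}|g|^{1-\epsilon}$ for all $i\ge0$ and $0<\epsilon<1$.

Let $\cO^n$ be the space of functions $F$ that are smooth off $\Sigma$ and satisfy
\[
|\partial_x^i\partial_y^jF|\le C_{i,j,\epsilon}\,\varrho^{\,n-j-\epsilon}\qquad\forall\ i,j\ge0,\quad 0<\epsilon<1 .
\]
We use the following properties.
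\begin{enumerate}
\item[(a)] Smooth functions belong to $\cO^0$, and $y,g\in\cO^1$. Also $\cO^n\cO^{n'}\subset\cO^{n+n'}$, $\partial_x\cO^n\subset\cO^n$ and $\partial_y\cO^n\subset\cO^{n-1}$.
\item[(b)] If $F\in\cO^n$ and $F\asymp\varrho^n$, then $F^t\in\cO^{nt}$ for every real $t$, by the chain rule.
\item[(c)] For $n\ge1$, the operator $JF(x,y)=\int_0^yF(x,y')\,dy'$ maps $\cO^n$ into $\cO^{n+1}$. For pure $x$-derivatives, differentiate under the integral and use $|y|\le\varrho(x,y)$ and $\varrho(x,y')\le\varrho(x,y)$. For the other derivatives use $\partial_yJF=F$.
\item[(d)] For an integer $n\ge1$, any $F\in\cO^{n+1}$, extended by zero to $\Sigma$, is $C^n$. Indeed, its derivatives of order $n$ tend to zero at $\Sigma$, and those of lower order are $o(\dist(\cdot,\Sigma))$.
\end{enumerate}
Since $W_0$ is smooth and even in $y$, we have $\partial_yW_0=yE_1$ and $\partial_xW_0=g+y^2E_2$, where $E_1,E_2$ are smooth and $E_1=-1$ on $\Sigma$. Hence $\nabla W_0\in\cO^1$ and $|\nabla W_0|\asymp\varrho$.

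We correct $W_0$ so that its source approaches the smooth function $-\Delta W_0$. Define
\[
V_0=W_0,\qquad \cR_n=\Lop(V_n)+\Delta W_0,\qquad V_{n+1}=V_n+J^2\cR_n .
\]
We claim that $V_n-W_0\in\cO^3$ and $\cR_n\in\cO^{n+1}$. For $n=0$ this follows from (b), because $\cR_0=\mu|\nabla W_0|$. Suppose that it holds for $n$. By (c), $d=J^2\cR_n\in\cO^{n+3}$, so $V_{n+1}-W_0\in\cO^3$. On a smaller rectangle, $|\nabla V_n|$ and $|\nabla V_{n+1}|$ are therefore comparable to $\varrho$. Since $\partial_y^2d=\cR_n$, properties (a) and (b) give
\[
\cR_{n+1}=-\partial_x^2d+\mu\,\frac{(\nabla V_{n+1}+\nabla V_n)\cdot\nabla d}{|\nabla V_{n+1}|+|\nabla V_n|}\in\cO^{n+2}.
\]
This proves the claim. By (d), $V_N$ is $C^2$ and $\Lop(V_N)$ is $C^N$ near $\Sigma$.

Let $\zeta_t$ be a smooth cutoff equal to one within distance $t$ of $\Sigma$, supported within distance $2t$, and satisfying $|\nabla^j\zeta_t|\le Ct^{-j}$. Set $W=W_0+\zeta_t(V_N-W_0)$. On the support of $\zeta_t$ we have $\varrho\le Ct$, and so
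\[
|\nabla^j(W-W_0)|\le C\varrho^{5/2-j},\qquad j=0,1,2,
\]
with $C$ independent of $t$. For small $t$, $W$ is therefore a profile. Off $\Sigma$ it is smooth with nonvanishing gradient, and near $\Sigma$ it equals $V_N$. Hence $\Lop(W)\in C^N(\Ro^2)$.

Near the origin $W_0=-y^2/2$, so by induction each $V_n$ is a polynomial in $|y|$ there. We have $V_1=-y^2/2+\mu|y|^3/6$, and the later corrections belong to $\cO^4$. This proves \eqref{eq:U}.
\end{proof}

\subsection{Snowflake ridges}

With rough sources, a ridge can be lengthened by a construction of von Koch type. Bending it by an angle $\vartheta$ changes the Laplacian by $O(\vartheta)$ and increases its length by a fraction of order $\vartheta^2$.

For a segment $I$, let $\Diamond(I)$ be the closed square with diagonal $I$. Let $Y_I$ be $-1/2$ times the squared distance to the line containing $I$, so that $\Delta Y_I=-1$.

\begin{lemma}\label{lem:koch}
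There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1-c_0\kappa^2<\gamma<1$ and $\rho=4^{-1/(2-\gamma)}$. For every segment $I$ there are a smooth function $\Phi$ supported in $\Diamond(I)$ and segments $I_1,\dots,I_4$ of length $\rho|I|$ such that
\begin{enumerate}
\item the squares $\Diamond(I_j)$ are disjoint and contained in $\Diamond(I)$;
\item $|\Delta\Phi|\le\kappa/8$;
\item $Y_I+\Phi-Y_{I_j}$ is constant on $\Diamond(I_j)$ for each $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The statement is invariant under similarities if $\Phi$ is scaled quadratically, so it suffices to treat one segment. For a small angle $\vartheta$, consider the polygonal line with vertices
\[
(-1-\cos\vartheta,0),\quad(-\cos\vartheta,0),\quad(0,\sin\vartheta),\quad(\cos\vartheta,0),\quad(1+\cos\vartheta,0).
\]
Its edges $J_1,\dots,J_4$ have length one. Let $I$ join its endpoints. Put $E_j=\Diamond(J_j)$ and $P_j=Y_{J_j}-Y_I$ for $1\le j\le4$. Let $E_0$ be the complement of the interior of $\frac34\Diamond(I)$, and put $P_0=0$. Then $P_1=P_4=0$, and the polynomials $P_2,P_3$ have coefficients $O(\vartheta)$. For small $\vartheta$, all four squares lie in $\Diamond(I)$.

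If $P_i\ne P_j$, there are two possibilities. Either the distance between $E_i$ and $E_j$ is bounded below by an absolute constant, or they are adjacent squares with a common vertex $\bm v$. In the second case they lie in cones at $\bm v$ separated by an angle of at least $\pi/4$, and $P_i-P_j$ is a quadratic form in $\x-\bm v$ with coefficients $O(\vartheta)$. In all cases,
\[
|(P_i-P_j)(\x)|\le C\vartheta|\x-\x'|^2,\qquad|\nabla(P_i-P_j)(\x)|\le C\vartheta|\x-\x'|\qquad\forall\ \x\in E_i,\ \x'\in E_j ,
\]
with $C$ absolute.

We now use Whitney's extension theorem \cite[Chapter VI, Theorem 4]{stein}. It states that if $F,G$ are bounded by $M$ on a closed set and satisfy there
\[
|F(\x)-F(\x')-G(\x')\cdot(\x-\x')|\le M|\x-\x'|^2,\qquad |G(\x)-G(\x')|\le M|\x-\x'|,
\]
then $F$ has an extension to $\Ro^2$ with $C^{1,1}$ norm at most an absolute multiple of $M$. Taking $F=P_j$ and $G=\nabla P_j$ on $E_j$, we obtain $\Phi_0$ with $\Phi_0=P_j$ on $E_j$ and $|\Delta\Phi_0|\le C\vartheta$. Choose $\vartheta=c_2\kappa$, with $c_2$ a small absolute constant, so that $C\vartheta\le\kappa/8$. Set $c_0=c_2^2/6$.

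Since $2-\gamma<1+\vartheta^2/6$, we have
\[
\log\frac1\rho>\Big(1-\frac{\vartheta^2}6\Big)\log4>\log4-\frac{\vartheta^2}4\ge\log(2+2\cos\vartheta)=\log|I| .
\]
Thus $\rho|I|<1$. Let $I_j$ be the concentric subsegment of $J_j$ of length $\rho|I|$, and let $\Phi$ be the convolution of $\Phi_0$ with a sufficiently narrow radial mollifier. Such a convolution changes a quadratic polynomial only by a constant, so all three properties hold.
\end{proof}

\subsection{Ridges with independent displacements}

We will cut a ridge into pieces and move each piece by $\pm h$, independently of the others. This allows random signs in the perturbations of Section \ref{sec:lower}, which is how we keep the perturbed sources between $f_-$ and $f_+$. Let $\bar s=\max\{s,1/2\}$, and let $\gamma$ satisfy
\begin{equation}\label{eq:gamma}
\gamma=1\quad\text{if }s\ge1/2,\qquad\qquad\max\{2s,1-c_0\kappa^2\}<\gamma<1\quad\text{if }s<1/2 .
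\end{equation}

\begin{lemma}\label{lem:family}
For every small $h$ there are disjoint discs $B_\ell(\cv_j)\subset B_1$ and unit vectors $\e_j$, $1\le j\le n$, with
\begin{equation}\label{eq:sizes}
8h\le\ell\le Ch^{2-2\bar s},\qquad n\ell h\asymp h^\gamma ,
\end{equation}
and with the following property. Write $y_j=(\x-\cv_j)\cdot\e_j$. For every $\bv\in\{-1,1\}^n$ there is a profile $W_{\bv}$, with center in $\overline{B_h}$, such that
\begin{equation}\label{eq:ridge}
\frac{\nabla W_{\bv}}{|\nabla W_{\bv}|}=-\sign(y_j-b_jh)\,\e_j\quad\text{a.e.\ in }B_\ell(\cv_j),\qquad1\le j\le n .
\end{equation}
The quantities $[W_{\bv}]_t$ are bounded uniformly in $h$ and $\bv$, for $t=s$ and for each $0\le t<\gamma/2$. The bound for $t=s$ does not depend on $\gamma$ or $R$.
\end{lemma}
\begin{proof}
If $s\ge1$, take the profile of Lemma \ref{lem:smooth} with $N\ge s$ and translate it by $(0,b_1h)$. Here $n=1$, $\cv_1=\bm0$, $\e_1=(0,1)$, and $\ell$ is a small constant.

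Let $s<1$ and put $\ell=Mh^{2-2\bar s}$, where $M\ge8$ is chosen below. We will find a smooth profile $W$ with center $\bm0$, and disjoint discs $B_{2\ell}(\cv_j)\subset B_1$ on which $W+y_j^2/2$ is constant. Given these, fix $\zeta_1\in C_c^\infty(B_2)$ equal to one on $B_1$, and set
\[
W_{\bv}=W+\sum_{j=1}^nb_jh\,y_j\,\zeta_1\big((\x-\cv_j)/\ell\big).
\]
This function satisfies \eqref{eq:ridge}. The Laplacian of the sum is bounded by $Ch/\ell\le C/M$ and is supported where $\Delta W=-1$. So $W_{\bv}$ is a profile if $M$ is a large multiple of $1/\kappa$. Interpolation between $L^2$ and $H^1$ gives
\begin{equation}\label{eq:wiggle}
\|\Delta(W_{\bv}-W)\|_{H^t}\le C\sqrt n\,h\,\ell^{-t},\qquad0\le t\le1 .
\end{equation}

For $1/2\le s<1$, take $W=W_0$ and place $n\asymp1/\ell$ discs along $\Sigma$ inside $B_{r_0}$. For $t=s$ the right side of \eqref{eq:wiggle} is at most $Ch\ell^{-s-1/2}\le Ch^{s(2s-1)}\le C$. The bounds follow from \eqref{eq:lowt}.

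For $s<1/2$, start from $W_0$ and a centered segment $I\subset\Sigma$ of length $\ell_0<r_0$. Add the function $\Phi$ of Lemma \ref{lem:koch}, and repeat in each of the four new squares with a rescaled copy of the same $\Phi$. After $i$ steps there are $4^i$ disjoint squares with diagonal $\ell_0\rho^i$. Each step acts only where the current Laplacian equals $-1$, so the bound $|\Delta W+1|\le\kappa/8$ is preserved.

Since $2=\rho^{\gamma/2-1}$, the Laplacian of the function added in step $i+1$ has $H^t$ norm at most
\[
C\,2^i(\ell_0\rho^i)^{1-t}=C\,\ell_0^{1-t}\rho^{\,i(\gamma/2-t)} .
\]
This is summable over $i$ for $t<\gamma/2$. We fix $\ell_0$, depending on $\gamma$, so that the sum for $t=s$ is at most one. Stop at the largest $i$ with $\ell_0\rho^i\ge8\ell$, and place a disc of radius $2\ell$ at the center of each square. Then $\ell=Mh$ and $n=4^i\asymp h^{\gamma-2}$, which gives \eqref{eq:sizes}. For $t<\gamma/2$ the right side of \eqref{eq:wiggle} is at most $Ch^{\gamma/2-t}$, which is less than one for small $h$. The bounds again follow from \eqref{eq:lowt}.
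\end{proof}

\section{Lower bounds and optimal rates}\label{sec:lower}

From now on we assume that $R\ge R_0$, where $R_0$ is sufficiently large in terms of $\Omega,\mu,f_\pm$ and $s$. In both lower bounds we average over rigid motions, so that the network cannot be adapted to the position of the ridge. Averaging a projection over a family of functions is a classical way to bound widths; see \cite{pinkus}.

\subsection{Compression error}

\begin{theorem}\label{thm:lowin}
For $s\ge0$, $R\ge R_0$ and every $\epsilon>0$,
\[
\Ein(m)\ge c\,m^{-\alpha_s(1-c_0\kappa^2)/2-\epsilon}.
\]
\end{theorem}
\begin{proof}
By monotonicity we may assume that $m$ is large. Fix $\gamma$ as in \eqref{eq:gamma} and $0<\epsilon'<\gamma/4$, and define $h$ by
\begin{equation}\label{eq:h}
h^{1-2\epsilon'}=m^{-1/2}.
\end{equation}
We use the discs and profiles of Lemma \ref{lem:family}. Let $\Lambda:C(\overline\Omega)\to\Ro^m$ be bounded and linear. No constant below depends on $\Lambda$.

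\emph{Step 1: a perturbation in the kernel of $\Lambda$.} Define
\[
\psi_j=\sign(y_j)\quad\text{on }\{|y_j|<2h,\ |(\x-\cv_j)\cdot\e_j^\perp|<\ell/2\},\qquad\psi_j=0\quad\text{elsewhere}.
\]
Choose independently and uniformly a sign vector $\bv$, a rotation $O$, and a point $\z\in B_{\epsilon_0}$. Put $T\x=O\x+\z$ and
\[
\psi=\sum_{j=1}^nb_j\,\psi_j\circ T^{-1},\qquad\text{so that}\qquad\|\psi\|_2^2=4n\ell h\asymp h^\gamma .
\]
Let $\eta$ be a smooth radial probability density supported in $B_{1/4}$, and let $\eta_h=h^{-2}\eta(\cdot/h)$. For $g\in L^2(\Ro^2)$ define
\[
Kg=-\Delta\big(\zeta\,(\eta_h*g)\big)\in C_c^\infty(B_4).
\]
Let $Q$ be the orthogonal projection of $L^2(\Ro^2)$ onto $(\ker\Lambda K)^\perp$. It is not random, and its rank is at most $m$. The perturbation is $\delta=K(\psi-Q\psi)$. It satisfies
\begin{equation}\label{eq:deltaHs}
\Lambda\delta=0,\qquad\|\delta\|_{H^s}\le Ch^{-s-2}\|\psi\|_2\le Ch^{-s-2+\gamma/2}.
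\end{equation}

\emph{Step 2: the projection $Q\psi$ is small.} The Fourier transform of $\psi_j$ satisfies
\[
|\widehat\psi_j(\bxi)|\le C\min\{\ell,|\bxi\cdot\e_j^\perp|^{-1}\}\cdot h\min\{1,h|\bxi|\}.
\]
The mean of $\min\{\ell,|\bxi\cdot\e|^{-1}\}^2$ over unit vectors $\e$ is at most $C\ell/|\bxi|$, and $\min\{1,h|\bxi|\}^2\le h|\bxi|$. Hence the mean of $|\widehat\psi_j|^2$ over any circle about the origin is at most $C\ell h^3$.

For $g\in L^2(\Ro^2)$, we average first over the signs. We then enlarge the range of $\z$ to $\Ro^2$ and apply Plancherel's theorem. This gives
\[
\mathbb E\,|(\psi,g)|^2\le C\sum_{j=1}^n\int_{\Ro^2}\mathbb E\,|\widehat\psi_j(O^{-1}\bxi)|^2\,|\widehat g(\bxi)|^2\,d\bxi\le Cn\ell h^3\|g\|_2^2 .
\]
Summing over an orthonormal basis of the range of $Q$, we get $\mathbb E\|Q\psi\|_2^2\le Cmh^{2+\gamma}$. By Markov's inequality and \eqref{eq:h}, with probability at least $3/4$,
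\begin{equation}\label{eq:Qsmall}
\|Q\psi\|_2\le Ch^{\gamma/2+2\epsilon'}.
\end{equation}

\emph{Step 3: a pointwise bound for $\delta$.} Write $Kg(\x)=(g,K_{\x})$, where $\|K_{\x}\|_2\le Ch^{-3}$. Then
\[
\delta(\x)=\sum_{j=1}^nb_j\,\big(\psi_j\circ T^{-1},\,K_{\x}-QK_{\x}\big).
\]
The functions $\psi_j\circ T^{-1}$ are orthogonal, with squared norm $4\ell h$. For fixed $T$, $\delta(\x)$ is therefore a sum of independent signs with variance at most $C\ell h^{-5}$. Also $\|\nabla\delta\|_\infty\le Ch^{-4}$. We apply Hoeffding's inequality at the $O(h^{-4})$ points of an $h^2$-net of $B_4$. With probability at least $3/4$,
\begin{equation}\label{eq:deltainf}
\|\delta\|_\infty\le C\big(\ell h^{-5}\log(1/h)\big)^{1/2}\le Ch^{-\bar s-3/2}\sqrt{\log(1/h)},
\end{equation}
where the last inequality uses \eqref{eq:sizes}. Fix $\bv$ and $T$ for which both \eqref{eq:Qsmall} and \eqref{eq:deltainf} hold.

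\emph{Step 4: the pairing with the adjoint solution is large.} Apply Lemma \ref{lem:glue} to $W=W_{\bv}\circ T^{-1}$, and write $u=u_W$ and $f=f_W$. Let $\sigma$ solve \eqref{eq:adj} with right side $1$ and $\av=\nabla u/|\nabla u|$. We claim that
\begin{equation}\label{eq:pair}
|(\sigma,\delta)|\ge ch^{\gamma-1}.
\end{equation}

The function $\phi=\eta_h*\psi$ has compact support in the union of the discs $T(B_\ell(\cv_j))$, where $\zeta=1$. Thus $K\psi=-\Delta\phi$, and \eqref{eq:adj} gives
\[
(\sigma,K\psi)=\int_\Omega\phi+\mu\int_\Omega\phi\,\av\cdot\nabla\sigma-\mu\int_\Omega\av\cdot\nabla(\sigma\phi).
\]
By Lemma \ref{lem:adj}, the first two terms are bounded by $C\|\phi\|_2\le Ch^{\gamma/2}$. For the third, let $\Gamma_j=T(B_\ell(\cv_j)\cap\{y_j=b_jh\})$. On $\Gamma_j$ the function $\phi$ is nonnegative and has integral $\ell$. We use \eqref{eq:ridge}, integrate on both sides of each $\Gamma_j$, and apply the lower bound on $\sigma$ from Lemma \ref{lem:adj}:
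\[
\int_\Omega\av\cdot\nabla(\sigma\phi)=2\sum_{j=1}^n\int_{\Gamma_j}\sigma\phi\ge c\,n\ell\ge ch^{\gamma-1}.
\]
Since $\gamma\le1$, it follows that $|(\sigma,K\psi)|\ge ch^{\gamma-1}$ for small $h$.

It remains to estimate $(\sigma,KQ\psi)$. By Lemmas \ref{lem:glue} and \ref{lem:family}, $f$ is bounded in $H^t$ for each $t<\gamma/2$. Lemma \ref{lem:reg}, applied with $f'=f$ in a class $\cF_t$ with $t$ close to $\gamma/2$, gives $\omega_2(\nabla\sigma,h)\le Ch^{\gamma/2-\epsilon'}$. For any $g\in L^2(\Ro^2)$,
\[
(\sigma,Kg)=\int(\nabla\sigma\cdot\nabla\zeta)\,\eta_h*g+\int\zeta\nabla\sigma\cdot(\nabla\eta_h*g).
\]
The kernel $\nabla\eta_h$ is supported in $B_h$, has mean zero, and has $L^1$ norm $C/h$. Moving the second convolution onto $\zeta\nabla\sigma$, we find
\[
|(\sigma,Kg)|\le C\big(1+h^{-1}\omega_2(\nabla\sigma,h)\big)\|g\|_2\le Ch^{\gamma/2-1-\epsilon'}\|g\|_2 .
\]
By \eqref{eq:Qsmall}, $|(\sigma,KQ\psi)|\le Ch^{\gamma-1+\epsilon'}$. This proves \eqref{eq:pair} for small $h$.

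\emph{Step 5: two sources with the same measurements.} Let
\[
\lambda=\frac{c_3\,h^{\bar s+3/2}}{\sqrt{\log(1/h)}}.
\]
By \eqref{eq:gamma}, $\bar s-s\ge(1-\gamma)/2$. For a small constant $c_3$, the bounds \eqref{eq:deltaHs} and \eqref{eq:deltainf} therefore give $\|\lambda\delta\|_{H^s}\le1$ and $\|\lambda\delta\|_\infty\le\kappa/4$. The bound for $\|f\|_{H^s}$ does not depend on $\gamma$ or $R$. Hence $f$ and $f\pm\lambda\delta$ belong to $\cF_s$ when $R\ge R_0$. All three have the same image under $\Lambda$.

Let $u_\pm=\Sop(f\pm\lambda\delta)$. Since $L_{\av}u=f$ and $\av\cdot\nabla u_\pm\le|\nabla u_\pm|$, we have $L_{\av}(u_\pm-u)\le\pm\lambda\delta$. Multiplying by $\sigma\ge0$ and using \eqref{eq:adj} gives
\[
\int_\Omega(u_\pm-u)\le\pm\lambda(\sigma,\delta).
\]
For the sign that makes the right side negative, \eqref{eq:pair} yields
\begin{equation}\label{eq:final}
\|u_\pm-u\|_2\ge c\lambda h^{\gamma-1}\ge\frac{c\,h^{\bar s+\gamma+1/2}}{\sqrt{\log(1/h)}} .
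\end{equation}

For fixed $h$, the functions $f_{W_{\bv}\circ T^{-1}}+\lambda Kg$, with arbitrary $\bv$ and $T$ as in Step 1 and $\|g\|_2^2\le4n\ell h$, form an equicontinuous family. Let $\cK$ be the closure of those that lie in $\cF_s$. This compact set does not depend on $\Lambda$ and contains the sources used above. So the right side of \eqref{eq:final} is a lower bound for $\Ein(m)$. Its exponent is $s+3/2$ for $s\ge1/2$, and $1+\gamma$ for $s<1/2$. The theorem follows by taking $\epsilon'$ small and, when $s<1/2$, taking $\gamma$ close to its lower limit in \eqref{eq:gamma}.
\end{proof}

\subsection{Trunk error}

\begin{theorem}\label{thm:lowout}
For $s\ge0$ and $R\ge R_0$ we have $\Eout(p)\ge c\,p^{-\beta_s/2}$.
\end{theorem}
\begin{proof}
We may assume that $p$ is large. Let $\dim V\le p$ and let $B\subset\Omega$ be a fixed disc. Let $P$ be the orthogonal projection of the complex space $L^2(B)$ onto the orthogonal complement of $V|_B$, and put $\varphi_{\bxi}(\x)=e^{i\bxi\cdot\x}$. Plancherel's theorem, applied to an orthonormal basis of $V|_B$, gives $\int\|\varphi_{\bxi}-P\varphi_{\bxi}\|^2_{L^2(B)}\,d\bxi\le4\pi^2p$. Hence, if $L$ is a sufficiently large multiple of $\sqrt p$,
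\begin{equation}\label{eq:waves}
\int_{L\le|\bxi|\le2L}\|P\varphi_{\bxi}\|^2_{L^2(B)}\,d\bxi\ge cL^2 .
\end{equation}
We apply this to two compact families of sources, neither of which depends on $V$. In each case, $E$ denotes the largest distance from the corresponding solutions to $V$.

\emph{Oscillating solutions.} Choose a disc $B$ and a smooth cutoff $\zeta_B$, equal to one on $B$ and supported in $\{2<|\x|<4\}$. There $u_0$ is smooth and $|\nabla u_0|\ge1/2$. For $L\le|\bxi|\le2L$ and $0\le\vartheta\le2\pi$, set
\[
u=u_0+c_4L^{-s-2}\zeta_B\cos(\bxi\cdot\x+\vartheta).
\]
For small $c_4$, the chain rule gives $\|\Lop(u)-1\|_{C^j}\le C_jc_4L^{j-s}$ for all $j\ge0$. By interpolation, $\Lop(u)\in\cF_s$. Varying $\vartheta$ shows that $c_4L^{-s-2}\|P\varphi_{\bxi}\|_{L^2(B)}\le2E$. By \eqref{eq:waves}, $E\ge cL^{-s-2}$.

\emph{Moving ridges.} Take the profile $W$ of Lemma \ref{lem:smooth} with $N\ge s$. Choose $r\le\epsilon_0$ so that $W=U(y)$ on $B_{3r}$, and let $B=B_r$. For a unit vector $\e$ and $|t|\le2r$, move $W$ rigidly so that its center is $t\e$ and its $y$-axis points along $\e$. Lemma \ref{lem:glue} gives a solution $u_{\e,t}$, with source in $\cF_s$, that equals $u_0(\bm0)+U(\x\cdot\e-t)$ on $B$.

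Fix $\chi_1\in C_c^\infty(-2r,2r)$ equal to one on $[-r,r]$, and define
\[
v_{\lambda,\e}(\x)=\int\chi_1(t)\,u_{\e,t}(\x)\,e^{i\lambda t}\,dt,\qquad\x\in B .
\]
By \eqref{eq:U}, the fourth $t$-derivative of $\chi_1(t)u_{\e,t}(\x)$ is a point mass $2\mu$ at $t=\x\cdot\e$ plus a function of uniformly bounded variation. Hence
\[
\lambda^4v_{\lambda,\e}=2\mu\,\varphi_{\lambda\e}+O(1/\lambda)\qquad\text{uniformly on }B .
\]
Plancherel's theorem in $t$ gives $\int\|Pv_{\lambda,\e}\|^2_{L^2(B)}\,d\lambda\le CE^2$ for every $\e$. Writing \eqref{eq:waves} in polar coordinates, we obtain $cL^2\le CL^9E^2+C$. Thus $E\ge cL^{-7/2}$.

Since $L\asymp\sqrt p$, the two bounds together prove the theorem.
\end{proof}

\subsection{Optimal error}

We can now assemble the estimates. Recall the exponents $\alpha_s$ and $\beta_s$ from \eqref{eq:exps}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0\in(0,1)$ such that the following holds. Consider \eqref{eq:eik} on a square $\Omega$ with $\nu>0$. Let $0<f_-<f_+$, let $\kappa$ be given by \eqref{eq:kappa}, let $s\ge0$, and let the radius in \eqref{eq:class} satisfy $R\ge R_0(\Omega,\nu,f_\pm,s)$. For every $\epsilon>0$ there are $c,C>0$ such that, for all $m,p\ge1$,
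\begin{equation}\label{eq:main}
c\Big(m^{-\alpha_s(1-c_0\kappa^2)/2-\epsilon}+p^{-\beta_s/2}\Big)\le\Er_s(m,p)\le C\Big(m^{-\alpha_s(1-\kappa^2)/2+\epsilon}+p^{-\beta_s/2+\epsilon}\Big).
\end{equation}
The two values of $\alpha_s$ in \eqref{eq:main} coincide for $s\ge(1-c_0\kappa^2)/2$, and in particular for all $s\ge1/2$.
\end{theorem}
\begin{proof}
Insert Theorems \ref{thm:upper}, \ref{thm:lowin} and \ref{thm:lowout} into Lemma \ref{lem:split}. The last statement follows from \eqref{eq:exps}.
\end{proof}

Let $\Er_s(\infty,p)=\inf_m\Er_s(m,p)$ be the optimal error when the first layer may have any width.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, the rates in Table \ref{tab:rates} hold. If $0\le s<2$, the ratio $\Er_s(p,p)/\Er_s(\infty,p)$ grows at least like a positive power of $p$. If $s\ge2$, this ratio is $p^{o(1)}$. The same statements hold with the optimal VarMiON-c error in place of $\Er_s(p,p)$.
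\end{corollary}
\begin{proof}
Set $m=p$, or let $m\to\infty$, in \eqref{eq:main}. For $s<1/2$ we have $\alpha_s(1-c_0\kappa^2)<2\le\beta_s$. For $s\ge1/2$, the inequality $s+3/2<\beta_s$ holds exactly when $s<2$. Remark \ref{rem:c} covers the VarMiON-c.
\end{proof}

\begin{table}[ht]
\centering
\caption{Optimal errors up to factors $p^{o(1)}$, where $s_*=(1-c_0\kappa^2)/2$. For $0<s<s_*$ the bounds are given by \eqref{eq:main}.}
\label{tab:rates}
\medskip
\begin{tabular}{ccc}
\toprule
Smoothness & VarMiON, $\Er_s(p,p)$ & Wide first layer, $\Er_s(\infty,p)$\\
\midrule
$s=0$ & between $p^{-1+c_0\kappa^2/2}$ and $p^{-1+\kappa^2/2}$ & $p^{-1}$\\
$s_*\le s\le1/2$ & $p^{-s-1/2}$ & $p^{-s/2-1}$\\
$1/2\le s\le3/2$ & $p^{-s/2-3/4}$ & $p^{-s/2-1}$\\
$3/2\le s\le2$ & $p^{-s/2-3/4}$ & $p^{-7/4}$\\
$s\ge2$ & $p^{-7/4}$ & $p^{-7/4}$\\
\bottomrule
\end{tabular}
\end{table}

The theorem has several further consequences.
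\begin{itemize}
\item For $s\ge1/2$, the first layer needs width $m=p^{\beta_s/(s+3/2)+o(1)}$ to attain the best exponent in $p$, and this width suffices. The power is $5/4$ for $s=1/2$, $6/5$ for $s=1$, and $1$ for $s=2$. For $s>2$ the input can be compressed further than the VarMiON prescribes.
\item The loss is caused by the nonlinearity. For the Poisson equation, \eqref{eq:poisson} holds with $g=f$ and $t=s$, so $p$ linear measurements and $p$ basis functions give the error $O(p^{-(s+2)/2})$ for every $s$.
\item Theorem \ref{thm:lowin} applies to every method that uses the source only through $m$ fixed bounded linear functionals. This includes Galerkin methods whose test functions do not depend on $f$. Consider linear finite elements on a quasi-uniform mesh of size $h$, and all continuous sources with values in $[f_-,f_+]$. By \eqref{eq:apriori}, the interpolation error in $L^2$ is uniformly $O(h^2)$. However, the worst-case $L^2$ error of the finite element solution is at least $ch^{2-c_0\kappa^2+\epsilon}$ for every $\epsilon>0$.
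\item For the range $[0.1,2]$ used in \cite{patel} we have $\kappa^2<0.403$. The optimal VarMiON error is then $O(p^{-0.79})$ even for $s=0$, although it is not $O(p^{-1})$.
\end{itemize}

\section{Conclusions}\label{sec:con}

We have analyzed the nonlinear VarMiON for the regularized eikonal equation on a square, with fixed viscosity and with positive bounded sources in a sufficiently large ball of $H^s$. The architecture uses one dimension $p$ for two tasks. The trunk must approximate the solutions, while the first layer must resolve the adjoint solutions. Across a ridge, a solution has a jump in its third derivative, whereas the adjoint solution has a jump in its first. As a result, tying the two dimensions together costs a power of $p$ exactly when $s<2$. For smoother sources, the design of \cite{patel} attains the best exponent available to any network with $p$ fixed basis functions.

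These are asymptotic worst-case results. They do not address training, total parameter counts, or the average error over a particular random field, which is the quantity reported in \cite{patel}. For $s<(1-c_0\kappa^2)/2$ our upper and lower exponents do not match. To close this gap, one would want to know the largest possible dimension of a critical set at a given contrast. Other open questions are the dependence of the constants on $\nu$ as $\nu\to0$, the removal of the factors $p^{o(1)}$, and the corresponding rates in higher dimensions.

\end{document}
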